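# Rates beyond the Baillon–Bruck Bound for Systems of Variational Inclusions in ℓ_p Spaces with p ≠ 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Mann-type algorithm of Wan, Chen, Sun, and Yuan for cyclic systems of variational inclusions is studied when the system is solvable and the product of its Lipschitz constants is at most one. This covers the Mann iteration of every nonexpansive self-mapping of the space with a fixed point. The general bound for the residual after $k$ steps is of order $k^{-1/2}$, which is optimal already in the Euclidean plane. For a constant step in $(0,1)$, better bounds are proved for every $p\ne2$. In $\ell_p$ with $1<p<\infty$, the largest coordinate of the residual, averaged over steps $k,\dots,2k-1$, is $O(k^{-1/2-\varepsilon_p})$ with $\varepsilon_p>0$. In $\ell_p^d$ with $1\le p\le\infty$, the residual norm is $O(1/k)$, with a constant polynomial in $d$ and independent of the operators. In $\ell_\infty^d$ with $d\ge2$ and step $1/2$, the worst-case residual has exact order $\min\{k^{-1/2},d/k\}$. An application to box-constrained bilevel variational inequalities is given.

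## 1. Introduction

Systems of variational inequalities and inclusions describe equilibria of coupled agents, as in traffic networks and noncooperative games (see Pang [1]). Verma [2] treated such systems for relaxed cocoercive operators by projection methods, and Qin et al. [3] studied systems of inclusions in Banach spaces. Wan et al. [4] formulated a cyclic system of $n$ inclusions in $q$-uniformly smooth spaces, which include $\ell_p$ for $1<p<\infty$. They proved that a Mann-type algorithm converges when a product of $n$ constants is less than one. Their estimate degenerates as this product approaches one.

In the limiting case, the algorithm is the Mann iteration of a nonexpansive mapping. Baillon and Bruck [5] proved that its residual is $O(k^{-1/2})$ in every normed space, and Cominetti et al. [6] extended this to variable steps. Bravo and Cominetti [7] showed that even the constant is sharp in infinite-dimensional $\ell_\infty$. Faster rates have been obtained by adding an anchor or momentum to the algorithm (see, e.g., [8, 9]). On the other hand, non-Euclidean norms are known to restrict nonexpansive dynamics. Lemmens and van Gaans [10], extending work of Sine, proved that bounded orbits are asymptotically periodic in finite-dimensional strictly convex spaces without a 1-complemented Euclidean plane. Duvall and Sontag [11] described limit sets of nonexpansive flows. These two works give no rate.

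Our purpose is to show that the geometry of $\ell_p$, $p\neq2$, forces the unmodified algorithm to be faster than the Baillon–Bruck bound, and to measure the role of the dimension. Let $T$ be a nonexpansive self-mapping of the space with a fixed point $x^*$. Put $x_{k+1}=(1-\alpha)x_k+\alpha Tx_k$ with $0<\alpha<1$, and write $e_k=Tx_k-x_k$, $D=\|x_0-x^*\|$, and $t_k=\alpha(1-\alpha)k$. In $\ell_p$, for $1<p<\infty$ and $p\ne2$, we prove the dimension-free inequality

$$\frac1k\sum_{l=k}^{2k-1}\|e_l\|_\infty\le C_p\|e_k\|_p^{1-\gamma_p}\Big(\frac D{t_k}\Big)^{\gamma_p},\qquad 0<\gamma_p<1. \tag{1.1}$$

Thus the residual can stay much larger than $D/t_k$ only by spreading over many coordinates. In $\ell_p^d$, for $1\le p\le\infty$ and $p\neq2$, we prove

$$\|e_k\|_p\le C_p\,d^{a_p}D/t_k. \tag{1.2}$$

Both inequalities fail in $\ell_2^2$. For $p=\infty$ we obtain the optimal exponent $a_\infty=1$ and allow variable steps. For $p<\infty$ we treat constant steps only, and we do not determine the best exponents.

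Several earlier ideas are used. For $1<p<\infty$, the proof combines Bruck's observation that a nonexpansive mapping is almost affine on segments whose length it almost preserves [12] with a quantitative form of the Plotkin–Rudin equimeasurability principle [13]. For $p=\infty$, a Lyapunov function is built from McShane's extension formula [14] and a nonlinear version of the Snell envelope from optimal stopping. The factor $d$ has a linear precedent in the Dmitriev–Dynkin bound for eigenvalues of stochastic matrices [15].

## 2. Preliminaries

Throughout, $E$ is the real space $\ell_p$ or $\ell_p^d$, with norm $\|\cdot\|$, and $x^j$ is the $j$th coordinate of $x$. We put $\bar p=\max\{p,2\}$ and denote the conjugate exponent by $p'$. The letter $C$ denotes constants that depend only on $p$ and may change from line to line.

Let $g_j,A_j:E\to E$, let $M_j:E\to2^E$ be $m$-accretive, and let $\rho_j>0$. The system of [4] is to find $(z_1,\dots,z_n)\in E^n$ such that, with $z_{n+1}=z_1$,

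$$0\in z_j-g_j(z_{j+1})+\rho_j\big(A_j(z_{j+1})+M_j(z_j)\big),\qquad j=1,\dots,n. \tag{2.1}$$

The resolvents $R_j=(I+\rho_jM_j)^{-1}$ are nonexpansive. With $B_j=g_j-\rho_jA_j$, the system reads $z_j=R_jB_jz_{j+1}$. Its solutions therefore correspond to the fixed points $z_1$ of

$$T=R_1B_1R_2B_2\cdots R_nB_n.$$

We use the following hypothesis, under which $T$ is nonexpansive and has a fixed point.

**(H)** The system (2.1) is solvable, each $B_j$ is $\theta_j$-Lipschitz, and $\theta_1\cdots\theta_n\le1$.

Three special cases deserve mention.

(I) The relaxed cocoercive systems of [4, Theorem 3.4] satisfy (H) with $\theta_1\cdots\theta_n<1$.

(II) If $n=1$ and $A_1=M_1=0$, then $T=g_1$ is an arbitrary nonexpansive mapping with a fixed point.

(III) If all $g_j=I$ and $A_j=0$, then (2.1) asks for a cycle of $n$ resolvents.

*Remark 2.1.* In [4], $A_j$ has two variables. Taking $x=\tilde x$ in the Lipschitz condition [4, (2.15)] shows that it does not depend on the second one, so (2.1) loses nothing.

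*Definition 2.2.* Let $1<p<\infty$ and $\kappa\ge1$. A mapping $F:E\to E$ is *$\kappa$-regular* if, for all $x,y\in E$,

$$\|(x-y)-(Fx-Fy)\|^{\bar p}\le\kappa\big(\|x-y\|^{\bar p}-\|Fx-Fy\|^{\bar p}\big).$$

This is a quantitative form of the strong nonexpansiveness of Bruck and Reich [16].

**Lemma 2.3** (see [5, 6]). *Let $T$ be a nonexpansive self-mapping of a bounded convex set $X$ in a normed space. Its Mann iterates with constant step $\alpha\in(0,1)$ satisfy $\|Tx_k-x_k\|\le\operatorname{diam}(X)/\sqrt{\pi\alpha(1-\alpha)k}$.*

**Lemma 2.4** (see [17]). *Let $1<p<\infty$. There is $c_p>0$ such that, for $x,y\in E$ and $\lambda\in[0,1]$,*

$$\|(1-\lambda)x+\lambda y\|^{\bar p}\le(1-\lambda)\|x\|^{\bar p}+\lambda\|y\|^{\bar p}-c_p\big[\lambda^{\bar p}(1-\lambda)+\lambda(1-\lambda)^{\bar p}\big]\|x-y\|^{\bar p}.$$

**Lemma 2.5.** *Let $1<p<\infty$, and let $S:E\to E$ be nonexpansive.*

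(i) *For $0<\alpha<1$, the mapping $(1-\alpha)I+\alpha S$ is $C/(1-\alpha)$-regular.*

(ii) *A composition of $n$ resolvents of $m$-accretive operators is $Cn^{\bar p-1}$-regular.*

(iii) *If $\|x-y\|\le1$ and $\|Sx-Sy\|\ge\|x-y\|-\varepsilon$, then for $\lambda\in[0,1]$,*

$$\|S((1-\lambda)x+\lambda y)-(1-\lambda)Sx-\lambda Sy\|\le C\varepsilon^{1/\bar p}.$$

*Proof.* For (i), apply Lemma 2.4 to $x-y$ and $Sx-Sy$ with $\lambda=\alpha$.

For (ii), let $R$ be a resolvent, $z=x-y$, and $z'=Rx-Ry$. Accretivity gives $\|z'\|\le\|(z+z')/2\|$, so Lemma 2.4 shows that $R$ is $C$-regular. For a composition, use the triangle and Hölder inequalities and telescope.

For (iii), let $0<\lambda<1$ and $m=S((1-\lambda)x+\lambda y)$. The vectors $P=(Sy-m)/(1-\lambda)$ and $Q=(m-Sx)/\lambda$ have norms at most $\|x-y\|$, and $(1-\lambda)P+\lambda Q=Sy-Sx$. Lemma 2.4 gives $c_p\|\lambda(1-\lambda)(Q-P)\|^{\bar p}\le\bar p\varepsilon$. The vector inside this norm is $m-(1-\lambda)Sx-\lambda Sy$. □

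For $p>2$, let $Jx=(|x^j|^{p-2}x^j)_j$. By Hölder's inequality, $J$ is Lipschitz from bounded subsets of $\ell_p$ into $\ell_{p'}$. Hence

$$0\le\|x+y\|^p-\|x\|^p-p\langle y,Jx\rangle\le C\|y\|^2\qquad(\|x\|,\|y\|\le1). \tag{2.2}$$

The left inequality holds for all $x,y$ by convexity.

The next lemma is false for $s=2$, and this is where Hilbert space is excluded.

**Lemma 2.6.** *Let $1<s<2$, and let $\mu,\mu'$ be finite positive measures on $\mathbb R/\pi\mathbb Z$ with*

$$\Big|\int|\cos(\phi-\psi)|^s\,d(\mu-\mu')(\psi)\Big|\le\eta\quad\text{for all }\phi.$$

*Then $\mu((\psi-\delta,\psi+\delta))\ge\mu'(\{\psi\})-C_s\delta^{-5}\eta$ for all $\psi$ and all $0<\delta<1$.*

*Proof.* The coefficient of $e^{2im\phi}$ in the Fourier series of $|\cos\phi|^s$ is

$$\frac{\Gamma(s+1)}{2^s\,\Gamma(1+s/2+m)\,\Gamma(1+s/2-m)}.$$

It never vanishes, and its modulus is of order $(1+|m|)^{-1-s}$. So the Fourier coefficients of $\mu-\mu'$ are bounded by $C_s(1+|m|)^3\eta$. Take a smooth function $0\le\varphi\le1$, supported in $(\psi-\delta,\psi+\delta)$, with $\varphi(\psi)=1$ and fifth derivative $O(\delta^{-5})$. Its coefficients are $O(\delta^{-5}(1+|m|)^{-5})$. Thus $|\int\varphi\,d(\mu-\mu')|\le C_s\delta^{-5}\eta$. □

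## 3. Oscillation Theorems

In this section we show that, at a given large time scale, an orbit can turn appreciably only a limited number of times. Let $1\le p<\infty$, $p\ne2$, with $E=\ell_1^d$ if $p=1$. Let $F:E\to E$ be nonexpansive, and let $x_k=F^kx_0$ with $\|x_1-x_0\|\le1$.

Given a positive integer $K$, rescale by

$$\mathbb T=\{k/K:k=0,1,\dots\},\qquad G=\mathbb T\cap[0,1],\qquad u(k/K)=x_k/K.$$

All times below belong to $\mathbb T$. The function $u$ is 1-Lipschitz. For $t\le t'$, the nonexpansive mapping $Sy=F^{K(t'-t)}(Ky)/K$ sends $u(t+r)$ to $u(t'+r)$ for every $r$. Define

$$\varepsilon(t,t')=\max_{r,r'\in G}\big(\|u(t+r)-u(t+r')\|-\|u(t'+r)-u(t'+r')\|\big)\in[0,1].$$

For $\omega=(r_0,r_1,r_2,\phi)\in G^3\times[0,\pi]$, put

$$a(t)=u(t+r_1)-u(t+r_0),\qquad b(t)=u(t+r_2)-u(t+r_0),$$

and

$$\Phi(t,\omega)=\begin{cases}\|a(t)\cos\phi+b(t)\sin\phi\|_p^p,&1<p<2,\\[1mm] -\|Ja(t)\cos\phi+Jb(t)\sin\phi\|_{p'}^{p'},&p>2,\\[1mm] -Q(t;r_0,r_1,r_2),&p=1.\end{cases}$$

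In the last case we require $r_1\le r_2$, and $Q$ is the $\ell_1$-distance from $u(t+r_0)$ to the smallest coordinate box containing $\{u(t+r):r_1\le r\le r_2\}$. In all cases $|\Phi|\le C$, and $\Phi$ is $C$-Lipschitz in $\omega$. For $p=1$, this holds because moving one $r_i$ by $1/K$ changes $Q$ by at most $1/K$.

**Lemma 3.1.** *Let $t\le t'$ and $\varepsilon=\varepsilon(t,t')$. Then $\Phi(t',\omega)-\Phi(t,\omega)$ is at most $C\varepsilon^{1/(2\bar p)}$ if $p>1$, and at most $2d\varepsilon$ if $p=1$.*

*Proof.* Let $S$ be as above, and mark objects at time $t'$ by primes. For $p>1$, consider the triangle with vertices $y_i=u(t+r_i)$. By Lemma 2.5(iii), $S$ sends each point $z$ of a side to within $C\varepsilon^{1/\bar p}$ of the point $z'$ with the same barycentric coefficients in the primed triangle.

*Case $1<p<2$.* Write $a\cos\phi+b\sin\phi=\sum c_iy_i$, where $\sum c_i=0$ and $|c_i|\le2$. If $c_i$ has the largest modulus, this vector equals $c_i(y_i-z)$ with $z$ on the side opposite $y_i$. Since $\|y_i'-z'\|\le\|y_i-z\|+C\varepsilon^{1/\bar p}$, the assertion follows.

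*Case $p>2$.* Let $o$ be the centroid. The points $o\pm a/3$ and $o\pm b/3$ lie on the sides. For $\|w\|\le1$, put $\tilde w=S(o+w)-o'$. Then

$$\|a'/3\pm\tilde w\|\le\|a/3\pm w\|+C\varepsilon^{1/p}.$$

Take $p$th powers, and use (2.2) and $\|a'\|\ge\|a\|-\varepsilon$. The two signs give

$$|\langle\tilde w,Ja'\rangle-\langle w,Ja\rangle|\le C(\|w\|^2+\varepsilon^{1/p}).$$

The same holds for $b$. Subtracting the case $w=0$, we obtain, for $\xi=Ja\cos\phi+Jb\sin\phi$,

$$\langle w,\xi\rangle\le\langle S(o+w)-So,\xi'\rangle+C(\|w\|^2+\varepsilon^{1/p}).$$

Maximizing over $\|w\|=\delta\le1$ gives $\|\xi\|_{p'}\le\|\xi'\|_{p'}+C(\delta+\varepsilon^{1/p}/\delta)$. Take $\delta=\varepsilon^{1/(2p)}$, or let $\delta\to0$ if $\varepsilon=0$.

*Case $p=1$.* Let $x=u(t+r_0)$ and $y_r=u(t+r)$ for $r_1\le r\le r_2$. Let $z$ be the point of the box nearest to $x$, and put $z'=Sz$. We have $\|x-z\|=Q$ and $\|x-z\|+\|z-y_r\|=\|x-y_r\|$. Therefore

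$$\|x'-z'\|\ge Q-\varepsilon,\qquad\|x'-z'\|+\|z'-y_r'\|\le\|x'-y_r'\|+\varepsilon.$$

By the second inequality, for every $r$, each coordinate of $z'$ is within $\varepsilon/2$ of the interval between the corresponding coordinates of $x'$ and $y_r'$. So coordinate $j$ contributes at least $|(x'-z')^j|-\varepsilon/2$ to $Q'$. Hence $Q'\ge Q-\varepsilon-d\varepsilon/2$. □

**Lemma 3.2.** *Let $\eta>0$ be sufficiently small in terms of $p$, with $\eta\le1/d$ if $p=1$. Every set of at least $\eta^{-70\bar p}$ times contains two times $t<t'$ such that, for every $\omega$, the oscillation of $\Phi(\cdot,\omega)$ on $[t,t']$ is at most $C\eta$.*

*Proof.* We begin with a general observation. Let $0<\delta<1$, and let $\Psi(t,\omega)$ be bounded by $C$ and $C$-Lipschitz in $\omega$. Suppose that $\Psi(t',\omega)\le\Psi(t,\omega)+\delta^5$ for all $t\le t'$ in an interval that is divided into at least $\delta^{-5}$ consecutive subintervals. Then, on one subinterval, every $\Psi(\cdot,\omega)$ has oscillation at most $C\delta$.

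Indeed, sum $\Psi$ over a $\delta$-net of at most $C\delta^{-4}$ parameters. Between the endpoints of some subinterval, this sum drops by at most $C\delta$. No summand rises by more than $\delta^5$, so each drops by at most $C\delta$. Its intermediate values lie between its final value minus $\delta^5$ and its initial value plus $\delta^5$. Lipschitz continuity extends the estimate to all $\omega$.

Now group the gaps between the given times into $\lceil\eta^{-60\bar p}\rceil$ consecutive intervals of $\lceil\eta^{-5}\rceil$ gaps each. Apply the observation to the nonincreasing function $\Psi=\|a(t)\|$, with $\delta=\eta^{12\bar p}$. On one of these intervals we get $\varepsilon(t,t')\le C\eta^{12\bar p}$. There, Lemma 3.1 gives $\Phi(t',\omega)-\Phi(t,\omega)\le C\eta^6\le\eta^5$. A second application, with $\Psi=\Phi$ and $\delta=\eta$, finishes the proof. □

Let $\|\cdot\|_*$ denote $\|\cdot\|_\infty$ if $p>1$, and $\|\cdot\|_1$ if $p=1$. For even $h$, define the defect

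$$\Delta_i(h)=\|x_{ih+h/2}-x_{ih}\|_*+\|x_{ih+h}-x_{ih+h/2}\|_*-\|x_{ih+h}-x_{ih}\|_*\in[0,h].$$

**Theorem 3.3.** *There are $\nu,C_0\ge1$, depending only on $p$, with the following property. Put $N_0=C_0$ if $p>1$, and $N_0=C_0d$ if $p=1$. If $N\ge N_0$ and $h\ge N^\nu$ is a power of two, then at most $N^\nu$ indices $i\ge0$ satisfy $\Delta_i(h)>h/N$.*

*Proof.* At the cost of doubling $\nu$, we may assume that $N$ is a large power of two. Call $i$ *bad* if $\Delta_i(h)>h/N$, and suppose that more than $N^\nu$ indices are bad.

**Case $p>1$.** Take $K=N^2h$, $\tau=N^{-4}$, and $\eta=N^{-B}$, where $B=B(p)$ is fixed below and $\nu$ is then taken large. Apply Lemma 3.2 to the times $iN^{-2}-1/2$ with $i\ge N^2/2$ bad. Move the time origin to the first of the two resulting times. Then all $\Phi(\cdot,\omega)$ have oscillation at most $C\eta$ on $[0,\tau]$. Since $\|y\|_*+\|z\|_*-\|y+z\|_*\le\|y-z\|_*$, some coordinate $f=u^j$ satisfies

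$$\big|f(\tfrac12)-2f(\tfrac12+\tfrac12N^{-2})+f(\tfrac12+N^{-2})\big|>N^{-3}. \tag{3.1}$$

Fix $r_0,r_1\in G$ with $|f(r_1)-f(r_0)|>N^{-3}/2$. On $[0,\tau]$, the function $a^j$ has constant sign and $|a^j|\ge N^{-4}$. We claim that, for each $r_2\in G$, the ratio $\chi=b^j/a^j$ satisfies

$$|\chi(\tau)-\chi(0)|\le N^{-13}. \tag{3.2}$$

Put $s=\min\{p,p'\}$. For each coordinate $l$, let $Z_l(t)\in\mathbb R^2$ be $(a^l,b^l)$ if $p<2$, and $((Ja)^l,(Jb)^l)$ if $p>2$. Let $\mu_t$ be the measure on $\mathbb R/\pi\mathbb Z$ that places mass $|Z_l(t)|^s$ at the direction of $Z_l(t)$, for every $l$. Then

$$|\Phi(t,\omega)|=\int|\cos(\phi-\psi)|^s\,d\mu_t(\psi).$$

The total mass is at most $\|a\|^p+\|b\|^p\le2$. Coordinate $j$ supplies an atom of mass at least $N^{-4p}$ at

$$\psi(t)=\arctan\big(\operatorname{sgn}\chi(t)\,|\chi(t)|^{\max\{1,p-1\}}\big).$$

Suppose that (3.2) fails, and put $m=\lceil5N^{4p}\rceil$. Between consecutive times, $\chi$ changes by at most $4N^8/K$. For large $\nu$ this is at most $N^{-13}/(2m)$. So on $[0,\tau]$ the function $\chi$ takes $m$ values that are mutually at least $N^{-13}/(2m)$ apart. Since $|\chi|\le N^4$, the corresponding angles are mutually at least $2N^{-B'}$ apart modulo $\pi$, where $B'$ depends only on $p$.

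Fix $B=5B'+4p+1$. By Lemma 2.6, the open arc of radius $N^{-B'}$ around each of these angles has $\mu_0$-measure at least

$$N^{-4p}-CN^{5B'}\eta\ge N^{-4p}/2.$$

The arcs are disjoint, so $\mu_0$ has mass greater than 2. This contradiction proves (3.2).

Let $c=a^j(\tau)/a^j(0)>0$, which does not depend on $r_2$. Multiplying (3.2) by $|a^j(\tau)|\le1$ gives

$$|f(r+\tau)-f(r_0+\tau)-c(f(r)-f(r_0))|\le N^{-13}\qquad(r\in G).$$

Hence the slopes $\sigma_i=(f(i\tau+\tau)-f(i\tau))/\tau\in[-1,1]$ satisfy

$$|\sigma_{i+1}-c\sigma_i|\le2N^{-9}\qquad(0\le i<N^4).$$

If $c\le1$, then $|\sigma_i|\le c^i+2iN^{-9}$, and so

$$|\sigma_{i+1}-\sigma_i|\le(1-c)c^i+2(i+1)N^{-9}\le\frac1{i+1}+2N^{-5}.$$

If $c>1$, the same argument applies to the reversed sequence, with $1/c$ in place of $c$. In both cases $|\sigma_{i+1}-\sigma_i|\le4N^{-4}$ for $N^4/2\le i<N^4/2+N^2$. The left side of (3.1) is therefore at most $\tau(N^2/2)^2\cdot4N^{-4}=N^{-4}$, a contradiction.

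**Case $p=1$.** Take $K=h$, $\tau=N^{-4}$, $\delta=N^{-2}/2$, and $\eta=N^{-11}$. Apply Lemma 3.2 to the bad indices and move the time origin as before. Then $0$ is bad, and all the functions $Q$ have oscillation at most $C\eta$ on $[0,1]$. Since $d\le N$, some coordinate has defect greater than $N^{-2}$. After changing its sign and adding a constant, we obtain $f$ with $f(1/2)=0$ and $f(0),f(1)\le-\delta$.

For each level $\lambda\in(-\delta,-\delta/2)$, let $[r_1,r_2]$ be the largest interval containing $1/2$, with endpoints in $\tau\mathbb Z$, on which $f>\lambda$. It lies in $[\tau,1-\tau]$, and $r_2-r_1\ge\delta\ge2d\tau$. There are at most $\tau^{-2}$ such intervals. So one of them occurs for a set of levels of measure at least $\delta\tau^2/2=N^{-10}/4$. Fix it, let $r_0$ minimize $f$ on $[r_1-\tau,r_1]$, and put

$$W(t)=Q(t;r_0,r_1,r_2)-Q(t;r_0,r_1,r_2+\tau).$$

With $g$ ranging over the $2d$ signed coordinates of $u$, we have

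$$W(t)=\sum_g\Big(\min_{t+[r_1,r_2]}g-\max\Big\{g(t+r_0),\min_{t+[r_2,r_2+\tau]}g\Big\}\Big)^+.$$

By maximality of the interval, each level in the chosen set satisfies

$$\max\Big\{f(r_0),\min_{[r_2,r_2+\tau]}f\Big\}\le\lambda<\min_{[r_1,r_2]}f.$$

Thus $W(0)\ge N^{-10}/4$, and hence $W>0$ on $[0,1]$. Among the times $0,\tau,\dots,2d\tau$, there are two, $t<t'$, at which the same $g$ contributes a positive term. We have $t'+r_0\in t+[r_1,r_2]$ and $t+[r_2,r_2+\tau]\subset t'+[r_1,r_2]$. Consequently,

$$\min_{t+[r_1,r_2]}g\le g(t'+r_0)<\min_{t'+[r_1,r_2]}g\le\min_{t+[r_2,r_2+\tau]}g<\min_{t+[r_1,r_2]}g,$$

which is impossible. □

**Corollary 3.4.** *Suppose that $Fx^*=x^*$, and put $D=\|x_0-x^*\|$. Let $H,L$ be powers of two with $N_0^{\nu+1}\le H\le\sqrt L$, and put $V(h)=\sum_{0\le i<L/h}\|x_{ih+h}-x_{ih}\|_*$. Then*

$$V(H)\le CLH^{-1/(\nu+1)}+2HD.$$

*Proof.* For a power of two $h$ with $H<h\le L/H$, apply Theorem 3.3 with $N=\min\{h,L/h\}^{1/(\nu+1)}$. This gives

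$$V(h/2)-V(h)=\sum_{i<L/h}\Delta_i(h)\le L/N+N^\nu h\le2L/N.$$

The sum of these bounds over $h$ consists of two geometric series and is at most $CLH^{-1/(\nu+1)}$. Finally, $V(L/H)\le2HD$. □

## 4. Convergence Analysis

In this section we estimate the residuals of the following method, which is [4, Algorithm 4.2].

*Algorithm 4.1.* Given $x_0\in E$ and $\alpha_k\in[0,1]$, put $z_{n+1,k}=x_k$ and compute

$$z_{j,k}=R_jB_jz_{j+1,k}\quad(j=n,\dots,1),\qquad x_{k+1}=(1-\alpha_k)x_k+\alpha_kz_{1,k}.$$

The tuple $(x_k,z_{2,k},\dots,z_{n,k})$ satisfies the last $n-1$ equations $z_j=R_jB_jz_{j+1}$ exactly. Its error in the first is the residual $e_k=Tx_k-x_k$.

Below, $x^*$ is any fixed point of the mapping being iterated, and $D=\|x_0-x^*\|$. The distances $\|x_k-x^*\|$ are nonincreasing. So are the residual norms, since $\|e_{k+1}\|\le\|Tx_{k+1}-Tx_k\|+\|Tx_k-x_{k+1}\|\le\|e_k\|$.

**Theorem 4.2.** *Let $1<p<\infty$, $p\ne2$. There is $\gamma=\gamma_p\in(0,1)$ with the following property. Let $F:E\to E$ be $\kappa$-regular with a fixed point, and put $x_k=F^kx_0$ and $w_k=x_{k+1}-x_k$. Then, for $k\ge0$ and $L\ge1$,*

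$$\frac1L\sum_{l=k}^{k+L-1}\|w_l\|_\infty\le C\|w_k\|^{1-\gamma}\Big(\frac{\kappa D}L\Big)^\gamma. \tag{4.1}$$

*If $E=\ell_p^d$, then $\|w_k\|\le C\kappa\,d^{1/(p\gamma)}D/k$ for $k\ge1$.*

*Proof.* By restarting and scaling, we may assume that $k=0$ and $\|w_0\|=1$, so that $2D\ge1$. We may also assume that $L$ is a power of two. Put $\zeta=2\kappa D/L\ge1/L$. The left side of (4.1) is at most 1, so it suffices to treat $\zeta$ smaller than a constant depending on $p$. The largest power of two $H\le\zeta^{-1/(2\bar p)}$ is then admissible in Corollary 3.4.

Regularity gives $\sum_l\|w_{l+1}-w_l\|^{\bar p}\le\kappa$. Compare each $w_l$ with the mean over its block of $H$ consecutive indices. By Hölder's inequality,

$$V(1)\le V(H)+H\sum_{l<L}\|w_{l+1}-w_l\|\le V(H)+HL(\kappa/L)^{1/\bar p}.$$

Corollary 3.4 now yields

$$V(1)/L\le CH^{-1/(\nu+1)}+2H\zeta^{1/\bar p}\le C\zeta^\gamma,\qquad\gamma=\frac1{2\bar p(\nu+1)}.$$

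This is (4.1).

In dimension $d$, we have $\|w_l\|_\infty\ge d^{-1/p}\|w_{2L}\|$ for $l<2L$. Put $y_L=L\|w_L\|/(\kappa D)$. Then (4.1) with $k=L$ gives $y_{2L}\le C_1d^{1/p}y_L^{1-\gamma}$ for some $C_1=C_1(p)\ge2$. Since $y_1\le2$, induction gives $y_L\le(C_1d^{1/p})^{1/\gamma}$ for all powers of two $L$. Monotonicity of $\|w_k\|$ handles the other indices. □

**Theorem 4.3.** *Assume (H), and let $\alpha_k=\alpha\in(0,1)$ in Algorithm 4.1. Put $t_k=\alpha(1-\alpha)k$ for $k\ge1$.*

(i) *If $E=\ell_p$ or $\ell_p^d$, with $1<p<\infty$ and $p\ne2$, then (1.1) holds, and*

$$\frac1k\sum_{l=k}^{2k-1}\|e_l\|_\infty\le CD\,t_k^{-(1+\gamma_p)/2}.$$

(ii) *If $E=\ell_p^d$, with $1\le p<\infty$ and $p\ne2$, then $\|e_k\|\le Cd^{a_p}D/t_k$.*

*The constants $C,\gamma_p,a_p$ depend only on $p$. In particular, they do not depend on $n$ or on the operators.*

*Proof.* Let $F=(1-\alpha)I+\alpha T$, so that $w_k=\alpha e_k$. For $p>1$, Theorem 4.2 and Lemma 2.5(i) give (1.1) and (ii). Lemma 2.3, applied to the ball of radius $D$ about $x^*$, gives the rest of (i).

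Let $p=1$, and first normalize $\|w_0\|=1$. Put $\delta_k(h)=\|x_{k+h}-x_k\|$, which is nonincreasing in $k$ and at most $h$. For $h\ge1$, let $z=x_{k+h}-x_k$ and $z'=x_{k+h+1}-x_{k+1}$. Then $z'=(1-\alpha)z+\alpha y$ with $\|y\|\le\|z\|$. A unit functional $\xi$ norming $z'$ therefore satisfies

$$\xi(z)\ge\|z\|-\frac{\|z\|-\|z'\|}{1-\alpha}.$$

Applying $\xi$ to $z+z'=(x_{k+h+1}-x_k)+(x_{k+h}-x_{k+1})$, we obtain

$$\delta_k(h+1)+\delta_k(h-1)\ge2\delta_k(h)-\frac2{1-\alpha}\big(\delta_k(h)-\delta_{k+1}(h)\big).$$

Thus $\Sigma(h)=\sum_{k<L}\delta_k(h)$ satisfies $\Sigma(0)=0$ and

$$\Sigma(h+1)-2\Sigma(h)+\Sigma(h-1)\ge-2h/(1-\alpha).$$

Summing twice gives $\Sigma(H)\ge H\Sigma(1)-H^3/(1-\alpha)$. By monotonicity in $k$, for powers of two $H\le L$,

$$V(H)\ge\Sigma(H)/H\ge L\|w_L\|-H^2/(1-\alpha).$$

Choose a power of two $H$ with $N_0^{\nu+1}\le H\le Cd^{\nu+1}$, so large that the first term in Corollary 3.4 is at most $L/4$. Using $\|w_0\|\le2D$ and undoing the normalization, we get, for powers of two $L\ge H^2$,

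$$\|w_L\|\le\tfrac14\|w_0\|+\Lambda D/L,\qquad\Lambda=4H^2/(1-\alpha).$$

For $L<H^2$ this inequality is trivial. Restarting at $x_L$ shows that $y_L=L\|w_L\|/D$ satisfies $y_{2L}\le y_L/2+2\Lambda$. Since $y_1\le2$, we have $y_L\le4\Lambda$ for all powers of two $L$, which proves (ii). □

For cycles of resolvents, no relaxation is needed. Theorem 4.2 and Lemma 2.5(ii) give the following result.

**Corollary 4.4.** *Let $E=\ell_p^d$, with $1<p<\infty$ and $p\ne2$. For a solvable system of type (III), Algorithm 4.1 with $\alpha_k=1$ satisfies $\|e_k\|\le Cn^{\bar p-1}d^{a_p}D/k$.*

We turn to $p=\infty$. The next theorem allows any convex domain. It therefore also covers every norm whose unit ball is a polytope with $2d$ facets, since such a space embeds isometrically in $\ell_\infty^d$.

**Theorem 4.5.** *Let $X\subset\ell_\infty^d$ be convex, and let $T:X\to X$ be nonexpansive with a fixed point. Let $x_0\in X$ and $x_{k+1}=(1-\alpha_k)x_k+\alpha_kTx_k$, with $\alpha_k\in[0,1]$. Put $\beta_k=\min\{\alpha_k,1-\alpha_k\}$. Then*

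$$\|e_k\|\sum_{l<k}\beta_l\le32\,dD. \tag{4.2}$$

*In particular, (4.2) holds for Algorithm 4.1 in $\ell_\infty^d$ under (H), and (1.2) holds with $a_\infty=1$.*

*Proof.* Put $\iota x=(x,-x)\in\mathbb R^{2d}$. Inequalities and additions of scalars are understood coordinatewise. For $b\in\mathbb R^{2d}$, define

$$(\hat Tb)^j=\inf_{y\in X}\Big\{(\iota Ty)^j+\max_i(b-\iota y)^i\Big\}.$$

This mapping preserves order, commutes with the addition of scalars, and satisfies $\hat T\iota x=\iota Tx$ on $X$. In particular, it is finite everywhere.

Fix $x\in X$, and put $b=\iota x$, $w=\hat Tb-b$, and $v=\|Tx-x\|=\max_jw^j$. For $\lambda\ge0$, consider the vectors $c$ such that

$$c\ge b,\qquad\hat Tc\le c+\lambda. \tag{4.3}$$

The vector $\iota x^*+\|x-x^*\|$ is one of them. By order preservation, their coordinatewise infimum also satisfies (4.3). From now on $c$ denotes this least solution. The vector $\max\{b,\hat Tc-\lambda\}$ is at most $c$ and satisfies (4.3), so

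$$c=\max\{b,\hat Tc-\lambda\}. \tag{4.4}$$

Let $U_\lambda(x)=\max_j(c-b)^j$. It is nonincreasing in $\lambda$, is at most $2\|x-x^*\|$, and vanishes for $\lambda\ge v$. Also $U_\lambda(x)\ge v-\lambda$, because $c\ge\hat Tb-\lambda$. Our Lyapunov function is

$$\mathcal E(x)=\int_0^\infty U_\lambda(x)\,d\lambda,\qquad0\le\mathcal E(x)\le2v\|x-x^*\|. \tag{4.5}$$

Let $x_+=(1-\alpha)x+\alpha Tx$ and $\beta=\min\{\alpha,1-\alpha\}$. Put $c_+=(1-\alpha)c+\alpha\hat Tc$. Then $c_+\ge\iota x_+$ and $c_+\le c+\alpha\lambda$, so

$$\hat Tc_+\le\hat Tc+\alpha\lambda\le c_++\lambda.$$

Hence $c_+$ satisfies (4.3) for $x_+$. With $y=c-b$ and $z=\hat Tc-\hat Tb$, it follows that

$$U_\lambda(x_+)\le\max_j\big((1-\alpha)y^j+\alpha z^j\big),\qquad y^j,z^j\le U_\lambda(x).$$

Let $0\le\lambda<v$, and put $\Delta(\lambda)=\min_j|\lambda-w^j|$. Note that $\Delta(\lambda)\le v-\lambda\le U_\lambda(x)$. If $y^j=0$, then $y^j\le U_\lambda(x)-\Delta(\lambda)$. If $y^j>0$, then (4.4) gives $z^j-y^j=\lambda-w^j$. In either case, one of $y^j,z^j$ is at most $U_\lambda(x)-\Delta(\lambda)$. Therefore

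$$U_\lambda(x_+)\le U_\lambda(x)-\beta\Delta(\lambda).$$

For $\lambda\ge v$, both values of $U_\lambda$ are zero.

At most $d$ of the numbers $w^j$ are positive, and the largest is $v$. They divide $[0,v]$ into at most $d$ intervals. An interval of length $l$ contributes at least $l^2/4$ to the integral of $\Delta$. By the Cauchy–Schwarz inequality,

$$\mathcal E(x_+)\le\mathcal E(x)-\frac{\beta v^2}{4d}.$$

Summing along the iterates and using (4.5), we find

$$\sum_{i\ge l}\beta_i\|e_i\|^2\le8dD\|e_l\|. \tag{4.6}$$

Put $s_l=\sum_{i<l}\beta_i$, and assume that $s_k>0$. Define $v(t)=\|e_l\|$ on $[s_l,s_{l+1})$, and let $Y=\sup_{0<t<s_k}tv(t)$. By monotonicity and (4.6),

$$\tfrac t2v(t)^2\le\int_{t/2}^tv^2\le8dD\,v(t/2)\le16dDY/t.$$

Thus $Y^2\le32dDY$. Since $s_k\|e_k\|\le Y$, we obtain (4.2). □

The last theorem of this section shows which features of these estimates are necessary. By special case (II), its examples are instances of (2.1).

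**Theorem 4.6.** *Let all steps equal $1/2$, and let $d,k\ge2$. Let $\mathcal R_p(d,k)$ be the supremum of $\|e_k\|$ over all nonexpansive $T:\ell_p^d\to\ell_p^d$ and all $x_0$ within distance 1 of a fixed point. There is an absolute constant $c>0$ such that*

$$\mathcal R_p(d,k)\ge c\min\{k^{-1/2},d/k\}\quad(1\le p\le\infty),\qquad\mathcal R_\infty(d,k)\le64\min\{k^{-1/2},d/k\}.$$

*Moreover, (1.1) and (1.2) fail in $\ell_2^2$ for every choice of constants.*

*Proof.* The upper bound follows from Lemma 2.3 and Theorem 4.5.

For the lower bound, put $m=\min\{d,\lceil\sqrt k\rceil\}$ and $\beta=\min\{1,m^2/k\}$. Define

$$Sx=(x^2,\dots,x^m,-x^1,0,\dots,0),\qquad T=(1-\beta)I+\beta S.$$

Let $z^j=e^{i\pi j/m}$ for $j\le m$, and $z^j=0$ otherwise. Then $Sz=e^{i\pi/m}z$. For every $\phi$,

$$\tfrac12m^{1/p}\le\|\operatorname{Re}(e^{i\phi}z)\|_p\le m^{1/p},$$

because the mean of $\cos^2(\phi+\pi j/m)$ over $1\le j\le m$ is $1/2$. One step multiplies $z$ by a number $\lambda$ with

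$$1-|\lambda|^2=\beta(2-\beta)\sin^2\frac\pi{2m}\le\min\Big\{\frac12,\frac{\pi^2}{2k}\Big\}.$$

Hence $|\lambda|^k\ge e^{-\pi^2/2}$. For $x_0=\operatorname{Re}z$ and $x^*=0$, we obtain

$$\frac{\|e_k\|}{\|x_0\|}\ge\beta|\lambda|^k\sin\frac\pi{2m}\ge e^{-\pi^2/2}\frac\beta m\ge\frac{e^{-\pi^2/2}}2\min\Big\{\frac1{\sqrt k},\frac dk\Big\}.$$

Finally, let $T$ be the rotation of $\ell_2^2$ through the angle $\phi=k^{-1/2}$. Then $\|e_l\|_2=2D\sin(\phi/2)\cos^l(\phi/2)$, which is of order $Dk^{-1/2}$ for all $l\le2k$. This contradicts (1.1) and (1.2) as $k\to\infty$. □

*Remark 4.7.* Taking $k=d^2$ shows that $a_p\ge1$ in (1.2). It also shows that the maximum norm in Theorem 4.3(i) cannot be replaced by the norm of $\ell_p$.

## 5. An Application

We apply Theorem 4.5 to bilevel variational inequalities with box constraints. Let $K_1\subset\mathbb R^d$ and $K_2\subset\mathbb R^m$ be nonempty products of closed intervals, with $K_1$ bounded. Let $h:\mathbb R^m\to\mathbb R^d$ and $B:\mathbb R^d\to\mathbb R^m$. The problem (BVI) is to find $(x^*,y^*)\in K_1\times K_2$ such that

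$$\langle x^*+h(y^*),x-x^*\rangle\ge0\qquad\forall x\in K_1,$$

where $y^*$ solves the lower-level inequality

$$\langle y^*-B(x^*),y-y^*\rangle\ge0\qquad\forall y\in K_2.$$

Equivalently, $x^*=P_{K_1}(-h(y^*))$ and $y^*=P_{K_2}(Bx^*)$, where $P$ denotes the Euclidean projection. For $B=g-\rho A$, these are the equations in [4, Lemma 5.1].

**Theorem 5.1.** *Suppose that $h$ and $B$ are Lipschitz for the maximum norms, with constants whose product is at most one. Let $x_0\in K_1$ and $\alpha_k\in(0,1)$, and define*

$$y_k=P_{K_2}(Bx_k),\qquad x_{k+1}=(1-\alpha_k)x_k+\alpha_kP_{K_1}(-h(y_k)).$$

*Then (BVI) is solvable, and for $k\ge1$,*

$$\|x_k-P_{K_1}(-h(y_k))\|_\infty\le\frac{32\,d\,\operatorname{diam}_\infty K_1}{\sum_{l<k}\min\{\alpha_l,1-\alpha_l\}}.$$

*The bound does not depend on the lower-level dimension $m$. If the denominator tends to infinity, then $(x_k,y_k)$ converges to a solution.*

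*Proof.* Projections onto boxes act coordinatewise, so they are nonexpansive for the maximum norm. Hence $Tx=P_{K_1}(-h(P_{K_2}(Bx)))$ is a nonexpansive self-mapping of $K_1$. It has a fixed point by Brouwer's theorem, and Theorem 4.5 gives the estimate. If the denominator tends to infinity, any cluster point $x^*$ of $\{x_k\}$ is fixed by $T$. Since $\|x_k-x^*\|_\infty$ is nonincreasing, $x_k\to x^*$, and then $y_k\to P_{K_2}(Bx^*)$. □

## References

[1] J.-S. Pang, "Asymmetric variational inequality problems over product sets: applications and iterative methods," *Mathematical Programming*, vol. 31, pp. 206–219, 1985.

[2] R. U. Verma, "Generalized system for relaxed cocoercive variational inequalities and projection methods," *Journal of Optimization Theory and Applications*, vol. 121, pp. 203–210, 2004.

[3] X. Qin, S. S. Chang, Y. J. Cho, and S. M. Kang, "Approximation of solutions to a system of variational inclusions in Banach spaces," *Journal of Inequalities and Applications*, vol. 2010, Article ID 916806, 2010.

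[4] Z. Wan, J.-W. Chen, H. Sun, and L. Yuan, "A new system of generalized mixed quasivariational inclusions with relaxed cocoercive operators and applications," *Journal of Applied Mathematics*, vol. 2011, Article ID 961038, 2011.

[5] J.-B. Baillon and R. E. Bruck, "The rate of asymptotic regularity is $O(1/\sqrt n)$," in *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type*, pp. 51–81, Marcel Dekker, 1996.

[6] R. Cominetti, J. A. Soto, and J. Vaisman, "On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis," *Israel Journal of Mathematics*, vol. 199, pp. 757–772, 2014.

[7] M. Bravo and R. Cominetti, "Sharp convergence rates for averaged nonexpansive maps," *Israel Journal of Mathematics*, vol. 227, pp. 163–188, 2018.

[8] S. Sabach and S. Shtern, "A first order method for solving convex bilevel optimization problems," *SIAM Journal on Optimization*, vol. 27, pp. 640–660, 2017.

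[9] R. I. Boţ and D.-K. Nguyen, "Fast Krasnosel'skiĭ–Mann algorithm with a convergence rate of the fixed point iteration of $o(1/k)$," arXiv:2206.09462.

[10] B. Lemmens and O. van Gaans, "Dynamics of non-expansive maps on strictly convex Banach spaces," *Israel Journal of Mathematics*, vol. 171, pp. 425–442, 2009.

[11] A. Duvall and E. D. Sontag, "A remark on omega limit sets for non-expansive dynamics," arXiv:2404.02352.

[12] R. E. Bruck, "A simple proof of the mean ergodic theorem for nonlinear contractions in Banach spaces," *Israel Journal of Mathematics*, vol. 32, pp. 107–116, 1979.

[13] W. Rudin, "$L^p$-isometries and equimeasurability," *Indiana University Mathematics Journal*, vol. 25, pp. 215–228, 1976.

[14] E. J. McShane, "Extension of range of functions," *Bulletin of the American Mathematical Society*, vol. 40, pp. 837–842, 1934.

[15] N. Dmitriev and E. Dynkin, "On characteristic roots of stochastic matrices," *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, vol. 10, pp. 167–184, 1946.

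[16] R. E. Bruck and S. Reich, "Nonexpansive projections and resolvents of accretive operators in Banach spaces," *Houston Journal of Mathematics*, vol. 3, pp. 459–470, 1977.

[17] H. K. Xu, "Inequalities in Banach spaces with applications," *Nonlinear Analysis*, vol. 16, pp. 1127–1138, 1991.
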